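# Minimax Rates for Sparse Multicategory Generalized Distance Weighted Discrimination with Arbitrary Class Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a multicategory generalized distance weighted discrimination (MgDWD) classifier with $K$ categories, $p$ variables and $s_e$ nonzero slopes in $s_g$ groups. Let $\pi_k$ be the class probabilities and $\varsigma^2$ the curvature of the population loss. For sub-Gaussian classes and a sample size $N$ above an explicit threshold, we prove a squared $L_2$ error bound of order

$$\frac{\pi_{\min}}{\varsigma^4N}\Big\{s_g\log\frac{ep}{s_g}+s_e\log\frac{eKs_g}{s_e}+\sum_{k=1}^K\log\frac{e\pi_k}{\pi_{\min}}\Big\}.$$

This improves the bound of Su et al. by a factor of order at least $K$, and it is attained by a convex estimator that does not know $s_e$ or $s_g$. For every vector of class probabilities, we prove a matching minimax lower bound over an explicit range of $\varsigma$. In well-conditioned balanced problems, we obtain the minimax rate for all $N\gtrsim K\log K$, even if each category has far fewer than $\log p$ observations.

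**Keywords:** high dimension; multicategory classification; DWD; class imbalance; double sparsity; minimax rate

## 1. Introduction

Many classification problems involve numerous categories of unequal size and far more variables than observations. Distance weighted discrimination (DWD) [1] was designed for high-dimensional data and now has generalized [2], multicategory [3] and sparse [4] versions. Its sensitivity to unequal class sizes is discussed in [5].

Su et al. [6] combined the MgDWD loss with the sparse group lasso (SGL) penalty. Their main result parallels the bound of [7] for support vector machines. With $\varsigma_3^2$ a restricted eigenvalue of the population Hessian, it reads

$$\|\hat\vartheta-\vartheta^*\|^2\lesssim\frac{(s_e+K)\log(pK)}{\varsigma_3^4N}.\tag{1}$$

Sharper results exist for related problems. In Gaussian sequence and linear models, the complexity of double sparsity is $s_g\log(ep/s_g)+s_e\log(eKs_g/s_e)$ [8–10]. Building on [12], reference [11] attains it with SGL and Slope penalties. Levy and Abramovich [13] obtain adaptive misclassification rates for multinomial logistic regression with a doubly sorted penalty, which we adopt. General Lipschitz losses are treated in [14–17]. Those analyses measure noise through the global Lipschitz constant and the size of the design, so for MgDWD they give a noise level of order at least $\pi_{\max}$. For binary logistic regression in fixed dimension, the minority class is known to determine the rate [18]. We know of no minimax lower bound for sparse MgDWD.

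This paper makes three contributions. First, we show that the noise level of MgDWD is set by $\pi_{\min}$ in every category, however large that category is. The cost of imbalance is the additive term $\sum_k\log(e\pi_k/\pi_{\min})$, which does not multiply the sparsity terms. Second, we prove a lower bound that matches the factor $\pi_{\min}$, the power of $\varsigma$ and all three complexity terms. Third, we cover samples with fewer than $\log p$ observations per category. We also show that the curvature assumption of [6] has to be modified for any bound like (1) to hold.

Section 2.1 defines the estimator and Section 2.2 studies the population problem. Sections 2.3 and 2.4 give the upper and lower bounds, and Section 3 contains examples. Proofs are in Appendix A.

## 2. Methodology

### 2.1. Model Setup

Let $\{(y_i,X_i)\}_{i=1}^N$ be i.i.d. copies of $(y,X)\in\{1,\dots,K\}\times\mathbb R^p$, where $K\ge2$ and $\pi_k=\Pr(y=k)>0$. Put $Z=(1,X^\top)^\top$. A parameter $\vartheta=(\theta_1,\dots,\theta_K)$ has blocks $\theta_k=(a_k,b_k^\top)^\top$ and slope matrix $B=(b_{jk})\in\mathbb R^{p\times K}$ with rows $\beta_j$. Increments are written $\delta=(\delta_1,\dots,\delta_K)$. Let $\mathscr C=\{\vartheta:\sum_k\theta_k=0\}$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm.

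For $q>0$ and $Q=q/(q+1)$, the loss is $\phi_q(u)=1-u$ if $u\le Q$ and $\phi_q(u)=(1-Q)(Q/u)^q$ if $u>Q$. Given $R\in(0,\infty]$, we consider

$$\hat\vartheta\in\operatorname*{argmin}_{\vartheta\in\mathscr C,\ \max_k\|\theta_k\|\le R}\ \frac1N\sum_{i=1}^N\phi_q(Z_i^\top\theta_{y_i})+\lambda P(\vartheta),\tag{2}$$

$$P(\vartheta)=\sum_{j=1}^p\alpha_j\|\beta\|_{(j)}+\sum_{j=1}^p\sum_{l=1}^K\tau_l|b_{j(l)}|.\tag{3}$$

Here $\|\beta\|_{(j)}$ is the $j$-th largest row norm and $|b_{j(l)}|$ is the $l$-th largest absolute entry of row $j$. We allow two choices of weights:

- **(S)** $\alpha_j=\sqrt{\log(ep/j)}$ and $\tau_l=\sqrt{\log(eK/l)}$. This is the sorted penalty of [13], denoted by $P_S$.
- **(G)** $\alpha_j\equiv\sqrt{\log(ep/s_g)}+\sqrt{s_e/s_g}$ and $\tau_l\equiv\sqrt{\log(eKs_g/s_e)}$. With $R=\infty$, this gives the SGL estimator of [6] with different tuning.

### 2.2. Population MgDWD

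Assume that $\mathbb E\|X\|<\infty$ and that $\vartheta^*$ minimizes $\mathcal L(\vartheta)=\mathbb E\phi_q(Z^\top\theta_y)$ over $\mathscr C$. Let $w=-\phi_q'$, so that $w(u)=1$ for $u\le Q$ and $w(u)=(Q/u)^{q+1}$ for $u>Q$. For $u>Q$,

$$\phi_q''(u)=\frac{q+1}{u}\,w(u)\le L_qw(u),\qquad L_q=\frac{(q+1)^2}{q}\ge4.$$

Write $u^*=Z^\top\theta_y^*$ and $w^*=w(u^*)$. Our starting point is that these weights balance the categories exactly.

**Lemma 1.** *We have $\mathbb E[w^*Z^\top\delta_y]=0$ for all $\delta\in\mathscr C$. Moreover, $\nu=\mathbb E[\mathbb 1\{y=k\}w^*]$ does not depend on $k$, and $\nu\le\pi_{\min}$.*

Fix $\eta\in(0,1/L_q]$. We measure curvature by the part of the Hessian that comes from margins at least $\eta$ above $Q$:

$$\mathcal H_\eta=\bigoplus_{k=1}^K\mathbb E\big[\mathbb 1\{y=k,\ u^*\ge Q+\eta\}\,\phi_q''(u^*)ZZ^\top\big].$$

As $\eta\downarrow0$, this increases to the Hessian used in [6]. Let $\psi_\eta(s)=s^2/2$ for $|s|\le\eta$ and $\psi_\eta(s)=\eta|s|-\eta^2/2$ otherwise. Define

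$$f(u,s)=-w(u)s+e^{-1}\mathbb 1\{u\ge Q+\eta\}\phi_q''(u)\psi_\eta(s),\qquad f_\delta(y,X)=f(u^*,Z^\top\delta_y).$$

**Lemma 2.** *For all $u,s$, we have $\phi_q(u+s)-\phi_q(u)\ge f(u,s)$. The function $f(u,\cdot)$ vanishes at zero and is $2w(u)$-Lipschitz.*

**Remark 1.** The buffer $\eta$ cannot simply be omitted. Take $K=p=2$, $\pi_1=\pi_2$ and $0<\epsilon\le1/2$. Given $y=1$, let $X$ equal each of $(2,0)$, $(3,0)$ and $(-2w(2)-3w(3),0)$ with probability $1/5$, and $(0,\pm1)$ with probability $(1\pm\epsilon)/5$. Given $y=2$, let $-X$ have this law.

The gradient of $\mathcal L$ is orthogonal to $\mathscr C$ at $\theta_1^*=-\theta_2^*=(0,1,b_\epsilon)^\top$, where $b_\epsilon>Q$ solves $w(b_\epsilon)=(1-\epsilon)/(1+\epsilon)$. The three atoms with margin above $Q$ keep the Hessian positive definite uniformly in $\epsilon$. Hence (A1)–(A3) of [6] hold with constants free of $\epsilon$.

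Reflecting the second variable changes the law by at most $\epsilon$ in total variation and moves $\vartheta^*$ by more than $2Q$. Under one of the two laws, any estimator therefore has error above $Q$ with probability at least $1/2-N\epsilon$. Thus (1) does not follow from (A1)–(A3) alone. The buffer quantifies a Taylor remainder that is dropped in the proof in [6].

### 2.3. Estimator Consistency

We impose the following tail and sparsity conditions.

**(B1)** There are $\sigma\ge1$ and $\omega_k\in[\pi_k,1]$ such that, for all $k$ and $\gamma\in\mathbb R^{p+1}$,
$$\mathbb E[\mathbb 1\{y=k\}\cosh(\gamma^\top Z)]\le\omega_k\exp(\sigma^2\|\gamma\|^2/2).$$

**(B2)** The matrix $B^*$ has at most $s_e$ nonzero entries and at most $s_g$ nonzero rows, where $1\le s_g\le p$ and $s_g\le s_e\le Ks_g$.

The marginal sub-Gaussian assumption (A1) of [6] implies (B1) with $\omega_k=1$ and, in their notation, $\sigma=\max\{1,\varsigma_1\kappa\}$. If $Z$ is uniformly sub-Gaussian within each category, we may take $\omega_k=\pi_k$.

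Fix $t\ge0$ and any $\rho\ge\nu$ with $N\rho\ge\log K$. In view of Lemma 1, the main choice is $\rho=\pi_{\min}$. Set

$$\ell_k=\log(e+\omega_k/\rho),\qquad\Lambda=\sum_{k=1}^K\ell_k,\qquad\lambda_0=700\,\sigma\sqrt{\rho/N},$$

$$D=s_g\log\frac{ep}{s_g}+s_e\log\frac{eKs_g}{s_e},\qquad D_t=D+\Lambda+\ell_{\max}t.$$

**Lemma 3.** *Assume (B1) and fix $\varepsilon>0$. With probability at least $1-4e^{-t}-e^{-9N\rho}$, all $\delta$ with $\|\delta\|\le\varepsilon$ satisfy*

$$\mathbb Ef_\delta-\frac1N\sum_{i=1}^Nf_\delta(y_i,X_i)\le\lambda_0\Big\{P_S(\delta)+\varepsilon\sqrt{\Lambda+\ell_{\max}t}\Big\}.$$

Our last assumption is a restricted eigenvalue condition on the constraint set.

**(B3)** There is $\varsigma>0$ such that $\delta^\top\mathcal H_\eta\delta\ge\varsigma^2\|\delta\|^2$ on the cone $\mathscr U=\{\delta\in\mathscr C:P(\delta)\le12\sqrt{D_t}\,\|\delta\|\}$.

Applying (B3) to a vector with zero slopes gives $\varsigma^2\le L_q\nu\le L_q\pi_{\min}$. We may therefore define

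$$r=\frac{\eta}{2\sigma\sqrt{\log(16L_q\sigma^2\omega_{\max}/\varsigma^2)}},\qquad\varepsilon_N=\frac{330\lambda_0\sqrt{D_t}}{\varsigma^2}\asymp\frac{\sigma}{\varsigma^2}\sqrt{\frac{\rho D_t}{N}}.\tag{4}$$

**Theorem 1.** *Suppose that (B1)–(B3) hold and $\max_k\|\theta_k^*\|\le R\le\infty$. Use the weights (S) or (G). Each of the following statements holds with probability at least $1-4e^{-t}-e^{-9N\rho}$, simultaneously for all $\lambda\in[2\lambda_0,5\lambda_0]$.*

*(i) If $\varepsilon_N\le r$, then (2) has a solution, and every solution satisfies $\|\hat\vartheta-\vartheta^*\|\le\varepsilon_N$.*

*(ii) If $R<\infty$, then every solution satisfies $\|\hat\vartheta-\vartheta^*\|\le\max\{1,2R/r\}\,\varepsilon_N$, whatever the size of $\varepsilon_N$.*

**Remark 2.** Under the tail assumption of [6], take $\omega_k=1$ and $\rho=\pi_{\min}\le1/K$. Then
$$\rho(D+\Lambda)\le\pi_{\min}D+\log(e+K)\lesssim K^{-1}(s_e+K)\log(pK).$$
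For the same curvature, part (i) thus improves (1) by a factor of order at least $K$, for all class proportions. We need no densities, centering or empirical eigenvalue bound. On the other hand, (B3) is not implied by (A3) of [6], because it uses the buffer $\eta$ and a different cone.

**Remark 3.** Let $n_{\min}$ be the smallest class count. By Chernoff's bounds, $n_{\min}/(N\pi_{\min})\in[1/2,2]$ with probability at least $1-(K+1)e^{-N\pi_{\min}/8}$. On this event, $\lambda=2000\,\sigma\sqrt{n_{\min}}/N$ is admissible for $\rho=\pi_{\min}$. With the weights (S) and $R=\infty$, the estimator then requires knowledge of $\sigma$ only. We have not optimized the numerical constants.

### 2.4. Minimax Optimality

In this subsection $\rho=\pi_{\min}$. Let $\mathscr P$ be the set of distributions with the given probabilities $\pi_1,\dots,\pi_K$ that satisfy (B1), (B2), $\mathcal H_\eta\succeq\varsigma^2I$ and $\max_k\|\theta_k^*\|\le R$. By Lemmas 1 and 2, $\vartheta^*$ is unique for each of them. Define the minimax squared error as

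$$\mathfrak R=\inf\Big\{\varepsilon^2:\text{ some estimator satisfies }\sup_{\mathscr P}\Pr(\|\hat\vartheta-\vartheta^*\|>\varepsilon)\le0.01\Big\}.$$

**Theorem 2.** *There is $c_q\in(0,1]$, depending only on $q$, with the following property. Put $A=(16\pi_{\max}/\pi_{\min})^{1/(q+1)}$. Suppose that $\sigma\ge3$, $9A\le R\le\infty$, $\varsigma^2\le c_q\pi_{\min}/A^2$, $s_g\le p$ and $2\max\{K,s_g\}\le s_e\le Ks_g$. Then, for every $N$,*

$$\mathfrak R\ge c_q\min\Big\{\frac{\pi_{\min}D}{\varsigma^4N},Kr^2\Big\}+c_q\min\Big\{\frac{\pi_{\min}\Lambda}{\varsigma^4N},r^2\Big\}.$$

**Corollary 1.** *Assume the conditions of Theorem 2 and take $t=7$.*

*(i) If $\varepsilon_N\le r$, then, with constants depending only on $q$ and $\sigma$,*

$$\mathfrak R\asymp\frac{\pi_{\min}}{\varsigma^4N}\Big\{s_g\log\frac{ep}{s_g}+s_e\log\frac{eKs_g}{s_e}+\sum_{k=1}^K\log\frac{e\,\omega_k}{\pi_{\min}}\Big\}.$$

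*(ii) Suppose that $\omega_k=\pi_k$ and that $\pi_{\max}/\pi_{\min}$, $R$, $\sigma$, $1/\eta$ and $1/(K\varsigma^2)$ are bounded by a constant. Then $\mathfrak R\asymp K\min\{1,D/N\}$ whenever $N\pi_{\min}\ge\log K$.*

**Remark 4.** For balanced categories, Theorem 2 covers the whole feasible range $\varsigma^2\le L_q\pi_{\min}$ up to a constant factor. For unbalanced categories, we do not claim optimality when $\varsigma^2$ exceeds $c_q\pi_{\min}/A^2$. The lower bound concerns $\mathscr P$, whose members need not satisfy the density and centering conditions of [6].

## 3. Examples

### 3.1. Gaussian Categories on a Circle

In the simulation model of [6], $\pi_k=1/K$ and $X\mid y=k\sim N(2v_k,I_p)$. The unit vectors $v_k$ are equally spaced on a circle in the first two coordinates. Let $b>0$ minimize $\mathbb E\phi_q(b(2+G))$ for $G\sim N(0,1)$.

At $\theta_k^*=(0,bv_k^\top)^\top$, the vector $\mathbb E[\mathbb 1\{y=k\}w^*Z]$ equals $(\nu,0,\dots,0)^\top$ for every $k$, so this is the population minimizer. After a rotation, each block of $K\mathcal H_\eta$ is the direct sum of a fixed positive definite $2\times2$ matrix and a fixed positive multiple of the identity. Thus (B1)–(B3) hold with $\omega_k=1/K$, $\sigma=3$, $(s_e,s_g)=(2K,2)$ and $\varsigma^2\asymp1/K$.

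For fixed $R\ge b$, fixed $t$ and $N\ge K\log K$, Theorem 1(ii) gives

$$\frac{\|\hat\vartheta-\vartheta^*\|^2}{\|\vartheta^*\|^2}\lesssim\frac{K+\log p}{N}.$$

The corresponding bound from (1) is $K^2\log(pK)/N$.

### 3.2. Unbalanced Categories

Let $\omega_k=\pi_k$. If $\pi_k\propto k^{-a}$ with $a>0$ fixed, then $\Lambda\asymp K$. The noise level $\pi_{\min}$ is smaller than $\pi_{\max}$ by the factor $K^a$, and no logarithm is lost. If one category is rare and the others are equally likely, then $\Lambda\asymp K\log\{e/(K\pi_{\min})\}$. This term can dominate $D$, and Corollary 1 shows that it cannot be removed.

## Appendix A. Proofs

Auxiliary symbols are local to each proof. We use the inequality

$$\cosh(ab)-1\le(e^{a^2/2}-1)(e^{b^2}-1),\tag{A1}$$

which follows by comparing power series, since $(2n)!\ge2^n(n!)^2$.

### Appendix A.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The loss is continuously differentiable and 1-Lipschitz. The derivative of $\mathcal L$ at $\vartheta^*$ in a direction $\delta\in\mathscr C$ is therefore $-\mathbb E[w^*Z^\top\delta_y]$, and it must vanish. Choose $\delta$ with intercepts $1$ and $-1$ in two categories and zeros elsewhere. This shows that $\nu$ does not depend on $k$. Finally, $w^*\le1$ gives $\nu\le\pi_k$ for all $k$. □

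**Proof of Lemma 2.** For $u<Q+\eta$, the inequality follows from convexity. For $u\ge Q+\eta$, we have $\eta/u\le1/(q+2)$. Hence, for $|s|<\eta$,
$$\phi_q''(u+s)\ge\phi_q''(u)(1+\eta/u)^{-(q+2)}\ge\phi_q''(u)/e.$$
Elsewhere $\phi_q''\ge0$ almost everywhere, and integrating twice proves the inequality. The Lipschitz constant is at most $w(u)+L_qw(u)\eta\le2w(u)$. □

### Appendix A.2. Proof of Lemma 3

Weighting by $w^*$ puts a large prefactor in front of the sub-Gaussian bound. The next lemma moves this prefactor into an additive vector whose length does not depend on the dimension. It is in the spirit of the convex-order comparison theorem [19] combined with Talagrand's transport inequality [20]. We prove the form we need directly.

**Lemma A1.** *Let $\ell>0$ and let $\mu$ be a probability measure on $\mathbb R^d$ with $\int\cosh(\gamma^\top z)\,d\mu\le e^{\ell+\|\gamma\|^2/2}$ for all $\gamma$. Then there is a measurable map $T:\mathbb R^d\to\mathbb R^d$ such that*

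$$\int e^{\|T(z)\|^2/2}d\mu\le e^{2\ell},\qquad\int\cosh\{\gamma^\top(z-T(z))\}\,d\mu\le e^{\|\gamma\|^2}\quad\text{for all }\gamma.$$

**Proof.** Let $\mathscr T$ be the set of maps satisfying the first inequality. It is convex, bounded and closed in $L^2(\mu)$, hence weakly compact. For $\gamma\ne0$, put

$$J_\gamma(T)=\frac{\int\cosh\{\gamma^\top(z-T(z))\}\,d\mu-1}{e^{\|\gamma\|^2/2}-1}.$$

This functional is finite and convex on $\mathscr T$. By Fatou's lemma and convexity, it is weakly lower semicontinuous. Since $1+2(e^a-1)\le e^{2a}$, it suffices to find $T\in\mathscr T$ with $\sup_\gamma J_\gamma(T)\le2$.

By Sion's minimax theorem [21] and compactness, it is enough to find, for each finite convex combination, some $T\in\mathscr T$ with $\sum_ic_iJ_{\gamma_i}(T)\le2$. As $J_\gamma=J_{-\gamma}$, we may assume that $\gamma_i$ and $-\gamma_i$ occur with equal positive weights. Define

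$$a_i=\frac{\ell c_i}{1-e^{-\|\gamma_i\|^2/2}},\qquad a_i'=a_ie^{-\|\gamma_i\|^2/2},\qquad F(x)=\sum_ia_i'(e^{\gamma_i^\top x}-1).$$

Then $\sum_i(a_i-a_i')=\ell$ and, by symmetry, $F(x)=\sum_ia_i'\{\cosh(\gamma_i^\top x)-1\}\ge0$. Let $x=x(z)$ minimize $F(x)+\|z-x\|^2/2$. Set $T(z)=z-x$, so that $T(z)=\sum_im_i\gamma_i$ with $m_i=a_i'e^{\gamma_i^\top x}$.

Let $\Gamma=\sum_iN_i\gamma_i$, where the $N_i$ are independent Poisson variables with means $a_i$. Changing the means to $m_i$ and applying Jensen's inequality gives

$$\begin{aligned}\log\mathbb Ee^{\Gamma^\top z-\|\Gamma\|^2/2}&\ge T^\top z-\frac{\|T\|^2}2-\frac12\sum_im_i\|\gamma_i\|^2-\sum_i\Big(m_i\log\frac{m_i}{a_i}-m_i+a_i\Big)\\&=\frac{\|T\|^2}2+F(x)-\ell,\end{aligned}$$

because $\log(m_i/a_i)=\gamma_i^\top x-\|\gamma_i\|^2/2$. Since $\Gamma$ is symmetric, the hypothesis now yields

$$\int\exp\{\|T\|^2/2+F(z-T)\}\,d\mu\le e^{2\ell}.$$

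Thus $T\in\mathscr T$. By Jensen's inequality, $\ell\sum_ic_iJ_{\gamma_i}(T)=\int F(z-T)\,d\mu\le2\ell$. □

For a set $S$ of entries of a $p\times K$ matrix, let $g$ be the number of rows it meets and $m_j$ its number of entries in row $j$. With empty terms equal to zero, define
$$F(S)=g\log(ep/g)+\sum_jm_j\log(eK/m_j).$$

**Lemma A2.** *For $\zeta\in\mathbb R^{p\times K}$, let $Y\ge0$ be given by $Y^2=\max_S\{\|\zeta_S\|^2-4F(S)\}$. Then $\langle\zeta,\Delta\rangle\le2P_S(\Delta)+Y\|\Delta\|$ for all $\Delta$. Moreover, $\sum_S2^{|S|/2}e^{-4F(S)}\le2$.*

**Proof.** Let $V$ minimize $\|\zeta-V\|^2/2+2P_S(V)$, and let $S$ be its support. Then $\zeta=V+2G^1+2G^2$, where $G^1$ and $G^2$ are subgradients at $V$ of the two norms in (3). Consequently, $\langle\zeta,\Delta\rangle\le\|V\|\|\Delta\|+2P_S(\Delta)$.

Neither norm increases when an entry is set to zero, so $G^i_{jk}V_{jk}\ge0$. This gives
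$$\|\zeta_S\|^2\ge\|V\|^2+4\|G_S^1\|^2+4\|G_S^2\|^2.$$
Shorten every nonzero row of $V$ by the same small amount. The subgradient and Cauchy–Schwarz inequalities give $\sqrt g\,\|G_S^1\|\ge\sum_{j\le g}\alpha_j\ge g\alpha_g$. Shrinking the nonzero entries of row $j$ in the same way shows that this row contributes at least $m_j\tau_{m_j}^2$ to $\|G_S^2\|^2$. Hence $\|V\|^2\le\|\zeta_S\|^2-4F(S)\le Y^2$.

For the last claim, the nonempty subsets of one row contribute
$$\sum_{m\ge1}\binom Km2^{m/2}(eK/m)^{-4m}\le\sum_{m\ge1}(\sqrt2e^{-3})^m\le1.$$
The full sum is therefore at most $1+\sum_{g\ge1}\binom pg(ep/g)^{-4g}\le2$. □

**Proof of Lemma 3.** Write $w_i$ for the value of $w^*$ at observation $i$, and put $z_i=Z_i/\sigma$ and $M=25N\rho$. Let $\mathcal A_c$ be the event that $\sum_{i:y_i=k}w_i\le cN\rho$ for every $k$. Lemma 1 and Chernoff's bound give

$$1-\Pr(\mathcal A_{12})\le Ke^{(e-1-12)N\rho}\le e^{-9N\rho}\le2^{-9}.\tag{A2}$$

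We write $\bar{\mathbb E}[\,\cdot\,]=\mathbb E[\mathbb 1_{\mathcal A_{24}}\,\cdot\,]$.

*Step 1: a weighted moment bound.* Define probability measures $\mu_k$ by
$$\int g\,d\mu_k=\rho^{-1}\mathbb E[\mathbb 1\{y=k\}w^*g(Z/\sigma)]+(1-\nu/\rho)g(0).$$
By (B1), Lemma A1 applies to $\mu_k$ with $\ell=\ell_k$. Call the resulting map $T_k$.

We claim that, whenever $\int\cosh g_k\,d\mu_k\le e^{a_k}$ for all $k$,

$$\bar{\mathbb E}\prod_{i=1}^N\cosh\{w_ig_{y_i}(z_i)\}\le\exp\Big(M\sum_ka_k\Big).\tag{A3}$$

On $\mathcal A_{24}$, the product is at most $e^{24N\rho\sum_ka_k}\prod_ie^{-w_ia_{y_i}}\cosh\{w_ig_{y_i}(z_i)\}$. We now drop the indicator, so that the factors are independent. Since $s\mapsto e^{-sa}\cosh(sg)$ is convex on $[0,1]$, each factor has expectation at most

$$1+\sum_ke^{-a_k}\,\mathbb E[\mathbb 1\{y=k\}w^*(\cosh g_k-1)]\le1+\rho\sum_k(1-e^{-a_k})\le e^{\rho\sum_ka_k}.$$

This proves (A3).

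*Step 2: the linear process.* Let $\epsilon_i$ be independent random signs and put $\xi_k=\sum_{i:y_i=k}\epsilon_iw_iz_i$. Split $\xi=\xi'+\xi''$, where $\xi_k''=\sum_{i:y_i=k}\epsilon_iw_iT_k(z_i)$.

By (A3), $\bar{\mathbb E}e^{\langle\gamma,\xi'\rangle}\le e^{M\|\gamma\|^2}$. Integrate over $\gamma$ with independent $N(0,1/(4M))$ entries on a coordinate set $S$ and zeros elsewhere. This gives
$$\bar{\mathbb E}\exp\{\|\xi_S'\|^2/(8M)\}\le2^{|S|/2}.$$
Let $U_1$ be the variable $Y$ of Lemma A2 for the slope part of $\xi'/\sqrt{8M}$, and let $U_2$ be the norm of its intercept part. Then $\bar{\mathbb E}e^{U_1^2}\le2$ and $\bar{\mathbb E}e^{U_2^2}\le2^{K/2}$.

For $\xi''$, Jensen's inequality gives $\int e^{\|T_k\|^2/(4\ell_k)}d\mu_k\le e$. By (A1),
$$\int\cosh(s\|T_k\|)\,d\mu_k\le1+(e-1)(e^{2\ell_ks^2}-1)\le e^{4\ell_ks^2}.$$
Convexity of $s\mapsto\cosh\sqrt s$ implies $\mathbb E_\epsilon\cosh\|x+\epsilon v\|\le\cosh\|x\|\cosh\|v\|$, as in [22]. Iterating this inequality and using (A3), we obtain
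$$\bar{\mathbb E}\prod_k\cosh(s_k\|\xi_k''\|)\le\exp\Big(4M\sum_k\ell_ks_k^2\Big).$$
Integrate over independent $s_k\sim N(0,1/(16M\ell_{\max}))$. With $U_3=\|\xi''\|/\sqrt{8M}$, the result is
$$\bar{\mathbb E}e^{U_3^2/(4\ell_{\max})}\le\prod_k\Big(1-\frac{\ell_k}{2\ell_{\max}}\Big)^{-1/2}\le e^{\Lambda/(2\ell_{\max})}.$$

Let $U=U_1+U_2+U_3$. Lemma A2, Jensen's inequality and $\Lambda\ge K$ give

$$\langle\xi,\delta\rangle\le\sqrt{8M}\{2P_S(\delta)+U\|\delta\|\}\ \text{ for all }\delta,\qquad\bar{\mathbb E}e^{U^2/(36\ell_{\max})}\le e^{\Lambda/\ell_{\max}}.\tag{A4}$$

*Step 3: symmetrization.* Put $a=\lambda_0\varepsilon\sqrt{\Lambda+\ell_{\max}t}$, and let $G(\delta)$ be the left side of the inequality in Lemma 3. Let $\mathcal B$ be the event that $\mathcal A_{12}$ holds and $G(\delta)-\lambda_0P_S(\delta)>a$ for some $\|\delta\|\le\varepsilon$. By continuity, $\delta$ may be chosen from a countable dense set.

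For unit $\gamma$, Lemma A1 gives $\int(\gamma^\top z)^2d\mu_k\le4+8\ell_k\le12\ell_k$. Hence $\mathbb Ef_\delta^2\le48\rho\sigma^2\ell_{\max}\varepsilon^2$ by Lemma 2. Take an independent second sample, marked by primes. For each fixed $\delta$, Chebyshev's inequality and (A2) show that, with probability at least $1/2$, both $\mathcal A_{12}'$ and $G'(\delta)\le a/2$ hold. Therefore

$$\Pr(\mathcal B)\le2\Pr\Big(\mathcal A_{12}\cap\mathcal A_{12}',\ \sup_{\|\delta\|\le\varepsilon}\{G(\delta)-G'(\delta)-\lambda_0P_S(\delta)\}>a/2\Big).$$

Enlarge $\mathcal A_{12}\cap\mathcal A_{12}'$ to the event that the pooled weight in every category is at most $24N\rho$. This event is invariant under exchanging paired observations, and it implies $\mathcal A_{24}\cap\mathcal A_{24}'$. We may thus insert random signs and split the supremum in two, which gives

$$\Pr(\mathcal B)\le4\Pr(\mathcal A_{24},\ \Xi>a/4),\qquad\Xi=\sup_{\|\delta\|\le\varepsilon}\Big\{\frac1N\sum_i\epsilon_if_\delta(y_i,X_i)-\frac{\lambda_0}2P_S(\delta)\Big\}.$$

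*Step 4: contraction.* We use the following inequality from the proof of Theorem 4.12 in [23]. If $\Phi$ is convex and nondecreasing, $g$ is 1-Lipschitz with $g(0)=0$, and $H\subset\mathbb R^2$ is bounded, then
$$\mathbb E_\epsilon\Phi\Big(\sup_{x\in H}\{x_1+\epsilon g(x_2)\}\Big)\le\mathbb E_\epsilon\Phi\Big(\sup_{x\in H}\{x_1+\epsilon x_2\}\Big).$$
Condition on the data and apply it to one sign at a time. By Lemma 2, this replaces $f_\delta(y_i,X_i)$ with $2w_iZ_i^\top\delta_{y_i}$.

Let $b=2\sigma\sqrt{8M}/N$, so that $24b\le\lambda_0$. By (A4), $\mathbb E_\epsilon\Phi(\Xi)\le\mathbb E_\epsilon\Phi(b\varepsilon U)$. Choose $\Phi(x)=\exp\{x_+^2/(36b^2\varepsilon^2\ell_{\max})\}$. Markov's inequality gives

$$\Pr(\mathcal A_{24},\ \Xi>a/4)\le\exp\Big\{\frac{\Lambda}{\ell_{\max}}-\frac{a^2}{(24b\varepsilon)^2\ell_{\max}}\Big\}\le e^{-t}.$$

Together with (A2), this proves the lemma. □

### Appendix A.3. Proof of Theorem 1

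**Lemma A3.** *Under (B2), both choices of weights satisfy*

$$P_S(\delta)\le P(\delta)+\sqrt{s_g}\,\|\delta\|,\qquad P(\vartheta^*+\delta)-P(\vartheta^*)\ge P(\delta)-5\sqrt D\,\|\delta\|.$$

**Proof.** For real $m\ge1$, we have $\sum_{l\ge1}\log_+(m/l)\le m$. If also $m\le n$, then
$$\sqrt{\log(en/l)}\le\sqrt{\log(en/m)}+\sqrt{\log_+(m/l)}.$$
Apply this with $(n,m)=(p,s_g)$ and $(K,s_e/s_g)$, and use the Cauchy–Schwarz inequality. This proves the first claim for (G). For (S) it is trivial.

The second claim uses an argument from [12]. Let $J(x)=\sum_jc_j|x|_{(j)}$ have nonincreasing nonnegative weights and scalar or vector entries. Suppose that $x$ has at most $s$ nonzero entries. Order the indices so that $|x_1|\ge\dots\ge|x_s|$, $x_j=0$ for $j>s$, and $|d_{s+1}|\ge|d_{s+2}|\ge\cdots$. Then $|d_j|\ge|d|_{(j)}$ for $j>s$, and so

$$J(x+d)\ge\sum_{j\le s}c_j(|x_j|-|d_j|)+\sum_{j>s}c_j|d_j|\ge J(x)+J(d)-2\Big(\sum_{j\le s}c_j^2\Big)^{1/2}\|d\|.$$

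Let $m_j$ be the support size of $\beta_j^*$. Applying this bound across rows and within each row proves the claim with the constant
$$2\Big(\sum_{j\le s_g}\alpha_j^2\Big)^{1/2}+2\Big(\sum_j\sum_{l\le m_j}\tau_l^2\Big)^{1/2}.$$
For (G), this is at most $2\sqrt{5D}$. For (S), it is at most $4\sqrt D$. Indeed, $\sum_{l\le m}\log(en/l)\le2m\log(en/m)$, and $\sum_jm_j\log(eK/m_j)\le s_e\log(eKs_g/s_e)$ because $x\log(eK/x)$ is concave and increasing on $[0,K]$. □

**Lemma A4.** *We have $\mathbb Ef_\delta\ge0$ on $\mathscr C$. Under (B1) and (B3), every nonzero $\delta\in\mathscr U$ satisfies*

$$\mathbb Ef_\delta\ge\frac{\varsigma^2}{4e}\|\delta\|^2\min\Big\{1,\frac r{\max_k\|\delta_k\|}\Big\}.$$

**Proof.** By Lemma 1, the linear part of $f_\delta$ has mean zero, which gives the first claim. For unit $\gamma$, (B1) implies $\Pr(y=k,|\gamma^\top Z|>x)\le2\omega_ke^{-x^2/(2\sigma^2)}$. Integrating the tail gives

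$$\mathbb E[\mathbb 1\{y=k,|\gamma^\top Z|>x\}(\gamma^\top Z)^2]\le2\omega_k(x^2+2\sigma^2)e^{-x^2/(2\sigma^2)}\le8\omega_k\sigma^2e^{-x^2/(4\sigma^2)}.$$

For $x\ge\eta/r$, this is at most $\varsigma^2/(2L_q)$. Now $\psi_\eta(s)\ge s^2\mathbb 1\{|s|\le\eta\}/2$ and $\phi_q''\le L_q$. If $\max_k\|\delta_k\|\le r$, it follows that
$$\mathbb Ef_\delta\ge\frac1{2e}\Big(\delta^\top\mathcal H_\eta\delta-\frac{\varsigma^2}2\|\delta\|^2\Big)\ge\frac{\varsigma^2}{4e}\|\delta\|^2.$$
Otherwise, put $c=r/\max_k\|\delta_k\|$ and use $\mathbb Ef_\delta\ge c^{-1}\mathbb Ef_{c\delta}$, which holds by convexity. □

**Proof of Theorem 1.** Let $\varepsilon$ be the claimed error bound in (i) or (ii), and work on the event of Lemma 3. Suppose that $\vartheta^*+\delta$ is feasible, that $\|\delta\|=\varepsilon$, and that its objective value is no larger than that of $\vartheta^*$. Lemmas 2, 3 and A3, together with $\lambda\ge2\lambda_0$, give

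$$0\ge\mathbb Ef_\delta+\frac\lambda2P(\delta)-6\lambda\sqrt{D_t}\,\varepsilon.$$

Since $\mathbb Ef_\delta\ge0$, we have $\delta\in\mathscr U$. Lemma A4 and $\lambda\le5\lambda_0$ then yield

$$\varepsilon\min\Big\{1,\frac r{\max_k\|\delta_k\|}\Big\}\le\frac{120e\,\lambda_0\sqrt{D_t}}{\varsigma^2}<\varepsilon_N.$$

In (i) we have $\max_k\|\delta_k\|\le r$, and in (ii) we have $\max_k\|\delta_k\|\le2R$. In both cases the left side is at least $\varepsilon_N$, a contradiction.

By convexity, every feasible point at distance at least $\varepsilon$ from $\vartheta^*$ has a larger objective value than $\vartheta^*$. Hence minimizers exist and lie within distance $\varepsilon$. □

### Appendix A.4. Proof of Theorem 2

Constants in this proof depend only on $q$. Put $m=\pi_{\min}/24$ and $h=C_0\varsigma^2/\pi_{\min}$, where $C_0\ge1$ is fixed in Step 2. Taking $c_q\le1/C_0$ ensures $h\le A^{-2}\le1$. From (4), we have $r^2\log(e/h)\le1$ and $r^2\ell_{\max}\le1$.

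*Step 1: distributions with a prescribed minimizer.* Choose $g_1,\dots,g_K$ with $|g_k|\in\{4A,8A\}$ and $\sum_kg_k=0$. Given $d_k\in\mathbb R^{p-1}$ with $\|d_k\|\le1$ and $\sum_kd_k=0$, let $\theta_k=(0,g_k,d_k^\top)^\top$. Then $\|\theta_k\|\le9A$. In category $k$, write $X=(v/g_k,x^\top)^\top$, so that the margin is $u=v+d_k^\top x$.

The law of $(v,x)$ on the event $\{y=k\}$ is the sum of the following components:

- Mass $m$ on a law $G$ under which $v$ is uniform on $\{3,4\}$ and independent of $x\sim N(0,hI)$.
- Mass $m$ on a law $F_k$ with $v=0$. Under $F_k$, either $x$ is Gaussian with identity covariance and a mean of norm at most one, or $x\in\{\pm\sqrt{\ell_k}\,e_1\}$, where $e_1$ is the first basis vector.
- Masses $m_0$, $m_+$ and $m_-$ at $(0,0)$, $(A,0)$ and $(-A,0)$.

Let $W=\mathbb E_Gw(u)+\mathbb E_{F_k}w(u)\in[0,2]$ and $V=\mathbb E_G[w(u)v]\in[0,4]$. The last three masses, which depend on $k$, are

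$$m_+=\frac{\pi_k-\pi_{\min}/2-m(2-W)}{1-w(A)},\qquad m_-=m_+w(A)+\frac{mV}A,$$

$$m_0=\frac{\pi_{\min}}2-mW-m_--m_+w(A).$$

Since $w(A)\le\pi_{\min}/(16\pi_{\max})$, we have $0\le m_+\le2\pi_k$ and $m_+w(A)\le\pi_{\min}/8$. Hence all masses are nonnegative, and they sum to $\pi_k$.

By Stein's identity, $\mathbb E_G[w(u)x]=-\chi(\|d_k\|)d_k$, where $\chi(\|d_k\|)=h\,\mathbb E_G\phi_q''(u)\in[0,L_qh]$. The first two coordinates of $\mathbb E[\mathbb 1\{y=k\}w(u)Z]$ are $\pi_{\min}/2$ and $0$. Therefore $\vartheta$ minimizes $\mathcal L$ on $\mathscr C$ provided that

$$\mathbb E_{F_k}[w(u)x]-\chi(\|d_k\|)d_k\quad\text{does not depend on }k.\tag{A5}$$

*Step 2: curvature and tails.* Under $G$, consider the event that the component of $x$ along $d_k$ is at most $\sqrt h$ in absolute value. If $d_k=0$, use any direction. On this event $u\in[2,5]$, so $u\ge Q+\eta$ and $\phi_q''(u)\ge\phi_q''(5)$. The event is symmetric in $x$, is independent of $v$, and has a fixed positive probability. Hence
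$$\mathcal H_\eta\succeq c\,m\min\{A^{-2},h\}I=c\,mhI\succeq\varsigma^2I$$
for a sufficiently large $C_0$.

Except under a two-point law $F_k$, the vector $Z$ given $v$ is Gaussian, possibly degenerate, with squared mean norm at most 3 and covariance at most $I$. For these components, $\mathbb E\cosh(\gamma^\top Z)\le e^{2\|\gamma\|^2}$. Under a two-point law, $\|Z\|^2\le2\ell_k$, so (A1) gives $\cosh(\gamma^\top Z)\le1+e^{\ell_k}(e^{\|\gamma\|^2}-1)$. Since $me^{\ell_k}\le\omega_k$,
$$\mathbb E[\mathbb 1\{y=k\}\cosh(\gamma^\top Z)]\le\omega_k(e^{2\|\gamma\|^2}+e^{\|\gamma\|^2}-1)\le\omega_ke^{3\|\gamma\|^2}.$$
Thus (B1) holds.

Within each family below, the masses are the same for all members, and only the laws $F_k$ vary. By convexity, the Kullback–Leibler divergence between two sample laws is at most

$$Nm\sum_k\mathrm{KL}(F_k,F_k').\tag{A6}$$

*Step 3: the term $D$.* Let each $\|d_k\|$ be $0$ or $a$, where $a\le c_1r$ and $c_1$ is small. Under $F_k$, take $x\sim N(\mu d_k/a,I)$. For $z\sim N(\mu,1)$ and $0\le\mu\le1$,

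$$0\le\mu-\mathbb E[w(az)z]\le\mathbb E[z\mathbb 1\{z>Q/a\}]\le\frac{\sqrt{10}\,a}{Q}e^{-(Q/a-1)^2/4}\le ha.$$

Here we used the Cauchy–Schwarz inequality, $\mathbb Ez^4\le10$ and $a^2\log(e/h)\le c_1^2$. By continuity, some $\mu\in[0,(L_q+1)ha]\subset[0,1]$ satisfies $\mathbb E[w(az)z]=\chi(a)a$. With this choice, the expression in (A5) is zero for every $k$.

Form $J=\lfloor K/2\rfloor$ disjoint pairs of categories, and put $s=\lfloor s_g/2\rfloor$. A *slot* consists of a block of $b$ coordinates of $x$ and a set of pairs. We use one of the following designs, each with $n$ slots:

1. Take $d=\lfloor s_e/(2K)\rfloor$ disjoint blocks of size $b=\lfloor s/d\rfloor$. Each combination of a block and a single pair is a slot. Then $n=Jd$ and $n\log(2b)\gtrsim s_e\log(eKs_g/s_e)$.
2. Take $s$ disjoint blocks of size $b=\lfloor(p-1)/s\rfloor$, each used in at most one slot. If $s\ge J$, give each pair $d=\lfloor s/J\rfloor$ blocks. If $s<J$, give each block its own $\lfloor J/s\rfloor$ pairs and put $d=1$. Then $n\ge s/2$ and $n\log(2b)\gtrsim s_g\log(ep/s_g)$.

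Choose a design with $n\log(2b)\gtrsim D$. It uses $J'\ge K/6$ pairs, each of which belongs to exactly $d$ slots.

A member of the family selects one coordinate and one sign in each slot. At that coordinate, it assigns $\pm(a/\sqrt d)(1,-1)$ to every pair of the slot. All other entries of the $d_k$ are zero. This uses at most $s$ rows and $s_e/2$ entries, so (B2) holds after including the row $(g_k)$. The norms $\|d_k\|\in\{0,a\}$ do not depend on the member.

Give the family the uniform prior. Compare each member with the law that has the same masses and $\mu=0$. By (A6), the mutual information between the member and the data is at most $CNK\pi_{\min}h^2a^2$. This is at most $0.4\,n\log(2b)$ if
$$a^2=c_2\min\Big\{\frac D{NK\pi_{\min}h^2},\ r^2\Big\}$$
and $c_2$ is small.

Given any estimator, choose the member nearest to it. Suppose that the expected fraction of wrongly chosen slots were at most $0.1$. The slots are independent under the prior, so Fano's inequality [24], summed over slots, would bound the information below by
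$$n\{0.9\log(2b)-H_2(0.1)\}>0.4\,n\log(2b),$$
where $H_2$ is the binary entropy. This is impossible. Hence, with probability at least $0.05$, a fraction at least $0.05$ of the slots is wrong.

Each wrong slot contributes at least $4J'a^2/n$ to the squared distance between members. The estimator's error is at least half of that distance. Thus its squared error is at least $Ka^2/120$ with probability at least $0.05$ under some member. Since $h=C_0\varsigma^2/\pi_{\min}$, this gives the first term of the theorem.

*Step 4: the term $\Lambda$.* Relabel the categories so that $\ell_1\ge\dots\ge\ell_K$. For a small $c_3$, put
$$\upsilon=c_3\min\Big\{\frac1{N\pi_{\min}h^2},\ \frac{r^2}\Lambda\Big\}.$$
Take $d_k=t_ke_1$ with $t_k^2\le\upsilon\ell_1$, and let $F_k$ be the two-point law with mean $\mu_ke_1$. Since $t_k^2\ell_k\le c_3r^2\ell_1\le Q^2$, we have $w(u)=1$ under $F_k$. Condition (A5) then says that $\mu_k-\chi(|t_k|)t_k$ is constant in $k$. We use two families:

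1. For $i\le J$, set $t_{2i-1}=-t_{2i}=\pm\sqrt{\upsilon\ell_{2i}}$ with free signs. Any unpaired $t_k$ is zero. Set $\mu_k=\chi(|t_k|)t_k$.
2. Set $t_1=\pm\sqrt{\upsilon\ell_1}$ and $t_k=-t_1/(K-1)$ for $k\ge2$. Set $\mu_1=\chi(|t_1|)t_1-\chi(|t_2|)t_2$ and $\mu_k=0$ for $k\ge2$.

Both families satisfy (A5). They use two rows and at most $2K$ entries, so they also satisfy (B2). In both, $\mu_k^2/\ell_k\le4L_q^2h^2\upsilon\le1/4$.

Changing one sign reverses at most two of the $\mu_k$, and each reversal has divergence at most $3\mu_k^2/\ell_k$. By (A6), the sample divergence is at most $1/2$ for small $c_3$. By Pinsker's inequality, any procedure gets each uniformly drawn sign wrong with probability at least $1/4$.

Again choose the member nearest to the estimator. Its squared distance from the truth is a weighted count of wrong signs. Its mean is at least one quarter of its maximum, so it is at least one eighth of its maximum with probability at least $1/8$. The two families therefore give $\mathfrak R\gtrsim\upsilon\sum_{i\le J}\ell_{2i}$ and $\mathfrak R\gtrsim\upsilon\ell_1$. Since $\Lambda\le\ell_1+2\sum_{i\le J}\ell_{2i}$, we obtain $\mathfrak R\gtrsim\upsilon\Lambda$, which is the second term. □

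### Appendix A.5. Proof of Corollary 1

In (i), the inequalities $\varepsilon_N\le r\le1$ and $\varsigma^2\le\pi_{\min}$ imply $N\pi_{\min}\ge D_t\ge K$. Theorem 1 therefore applies, with failure probability at most $4e^{-7}+2^{-9}<0.01$ and $D_t\le8(D+\Lambda)$. Both minima in Theorem 2 equal their first arguments, and $\ell_k\asymp\log(e\omega_k/\pi_{\min})$.

In (ii), we have $r\asymp1$ and $\Lambda\asymp K\le D$. Theorem 1(ii) gives $\mathfrak R\lesssim KD/N$, and the zero estimator gives $\mathfrak R\le KR^2$. Theorem 2 supplies the matching lower bound. □
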